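# Prospect stochastic dominance constraints with nearly the fewest possible integer variables

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decision analysis; Cumulative prospect theory; Stochastic dominance; Stochastic optimization; Mixed-integer formulations

## Abstract

Weighted prospect stochastic dominance (PWSD) requires a whole class of cumulative prospect theory decision makers to prefer a prospect to a benchmark. Xu and Liesiö showed that on $n$ states it can be imposed by linear constraints with $2n^2+2n$ binary variables. We study how many integer variables are necessary. Suppose the data are rational and the feasible outcome vectors lie in an affine space of dimension $d$, as portfolios of $d+1$ assets do. We construct an exact linear formulation of polynomial size with at most $d\log_2(n^2/d)+4d$ binary variables. In the worst case, every exact mixed-integer convex formulation needs $d\log_2(n^2/d)-O(d\log\log n)$ integer variables, whatever its size. This lower bound holds for every PWSD criterion that does not require full first-order dominance on losses. With no restriction on the dimension, $\lceil\log_2\lfloor(e-1)n!\rfloor\rceil$ binary variables suffice. This is exactly the worst-case minimum for unweighted prospect dominance, and within one variable of it for every PWSD criterion.

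## 1. Introduction

Stochastic dominance compares uncertain alternatives when risk preferences are only partly known. Used as a constraint, it restricts an optimization model to solutions that every decision maker in a class prefers to a benchmark (see, e.g., Dentcheva & Ruszczyński, 2003; Kuosmanen, 2004; Luedtke, 2008). On a finite state-space, second-order dominance leads to linear programs, whereas first-order dominance leads to mixed-integer linear programs (MILPs).

Cumulative prospect theory (CPT; Tversky & Kahneman, 1992) has its own dominance criteria. Prospect stochastic dominance (PSD; Levy & Wiener, 1998) covers all S-shaped value functions. Weighted prospect stochastic dominance (PWSD; Baucells & Heukamp, 2006) also covers families of inverse S-shaped probability weighting functions, indexed by parameters $c^-,c^+\in[0,1]$. Mathematical programming has been used to test PSD efficiency and spanning (Arvanitis & Topaloglou, 2017; Arvanitis et al., 2024).

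The closest earlier work is that of Xu and Liesiö (2025). Their Theorems 3 and 4 describe exactly the prospects that dominate a benchmark on $n$ states. The descriptions have size $O(n^2)$ and use $n^2+2n$ binary variables for PSD and $2n^2+2n$ for PWSD. The later models of Xu (2026) for Markowitz dominance also use quadratically many. These counts do not fall when the decision has few degrees of freedom, as in a portfolio problem with many observations and few assets. We know of no earlier subquadratic count for PSD or PWSD constraints, and of no lower bound for them.

We determine the necessary number to leading order. Let $\kappa(n,d)$ be the least number of integer variables in an exact mixed-integer convex formulation, in the worst case over rational instances with $n$ states and a feasible polytope of dimension at most $d$. Our main result is that, whenever $c^-<1$,

$$\kappa(n,d)=(1+o(1))\,d\log_2(n^2/d)\qquad(n\to\infty),$$

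uniformly for $1\le d\le n$. The upper bound is attained by a MILP constructible in polynomial time. For fixed $d$ the answer is $2d\log_2n+O(1)$, so the dependence on the number of states falls from quadratic to logarithmic. For PSD and $d=n$ we find the exact value.

Several tools are borrowed. We simulate Boolean circuits by linear inequalities, following Valiant (1982; see also Avis et al., 2019), and use logarithmic encodings of disjunctions (see Vielma & Nemhauser, 2011). Counting rankings through hyperplane arrangements goes back to Cover (1967). Naming a sign pattern by a few hyperplanes is akin to sample compression (Floyd & Warmuth, 1995). The order $n\log n$ is familiar from sorting-network formulations (Goemans, 2015). Our lower bounds use the midpoint lemma of Lubin et al. (2022). Most of the new work lies in constructing sets of dominating prospects large enough for this lemma to match the upper bounds.

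Section 2 gives the definitions, and Section 3 develops short certificates of dominance. Section 4 presents the formulations and the lower bounds. Section 5 compares variable counts in applications, and Section 6 concludes.

## 2. Dominance criteria and mixed-integer formulations

Let $N=\{1,\dots,n\}$, $n\ge2$, index states with probabilities $p_k>0$. We shift the reference outcome to zero and fix rational bounds $a<0<b$. A prospect $X$ is identified with its outcome vector $x\in[a,b]^n$, and $F_X$ is its distribution function. For outcomes we write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. All logarithms have base two.

A value function $u$ with $u(0)=0$ is S-shaped if it is non-decreasing, convex on $[a,0]$ and concave on $[0,b]$. Let $W^c$ consist of the strictly increasing functions $w:[0,1]\to[0,1]$ that fix $0$ and $1$ and are convex on $[c,1]$. The CPT value of $X$ is

$$\int_a^0u(t)\,d[w^-(F_X(t))]+\int_0^bu(t)\,d[-w^+(1-F_X(t))].$$

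**Definition 1.** $X$ dominates $Y$ by PWSD if its CPT value is at least that of $Y$ for every S-shaped $u$, every $w^-\in W^{c^-}$ and every $w^+\in W^{c^+}$. The set of all $x\in[a,b]^n$ that dominate the benchmark $Y$ is denoted by $\mathcal D$.

The choice $c^-=c^+=0$ gives PSD, and $c^-=c^+=1$ gives first-order dominance. Define

$$\Phi(t)=\begin{cases}F_Y(t)&\text{if }t<0\text{ and }F_Y(t)<c^-,\\ \max\{F_Y(t),F_Y(0),1-c^+\}&\text{otherwise.}\end{cases}$$

**Proposition 1** (Levy & Wiener, 1998; Baucells & Heukamp, 2006; Xu & Liesiö, 2025). *A vector $x\in[a,b]^n$ belongs to $\mathcal D$ if and only if*

$$\mathbb E\min\{X^+,t\}\ge\mathbb E\min\{Y^+,t\}\quad\forall\,t\ge0,\tag{1}$$

$$\mathbb E\min\{X^-,t\}\le\mathbb E\min\{Y^-,t\}\quad\forall\,t\ge0,\tag{2}$$

$$F_X(t)\le\Phi(t)\quad\forall\,t\in[a,b].\tag{3}$$

Conditions (1) and (2) are the usual PSD conditions, because their left sides equal $\int_0^t(1-F_X)$ and $\int_{-t}^0F_X$. Condition (3) restates the tail inequalities in Theorem 2 of Xu and Liesiö (2025), because $\Phi$ is constant between consecutive points of $\{0,y_1,\dots,y_n\}$.

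**Definition 2.** A *formulation* of $\mathcal S\subset\mathbb R^n$ with $k$ integer variables is a convex set $C\subset\mathbb R^n\times\mathbb R^l\times\mathbb R^k$ such that

$$\mathcal S=\{x\mid (x,v,z)\in C\text{ for some }v\in\mathbb R^l,\ z\in\mathbb Z^k\}.$$

The least possible $k$ is denoted by $\kappa(\mathcal S)$. In a *MILP formulation*, $C$ is given by linear constraints, and the *size* is the number of variables and constraints.

For fixed $a,b,c^-,c^+$, we let $\kappa(n,d)$ be the largest value of $\kappa(\mathcal D\cap\mathcal X)$ over rational $p$ and $y$ and rational polytopes $\mathcal X\subset[a,b]^n$ of dimension at most $d$.

Call a finite subset of $\mathcal S$ *separated* if no midpoint of two of its distinct points belongs to $\mathcal S$.

**Proposition 2** (Lubin et al., 2022). *If $\mathcal S$ has a nonempty separated subset $\Omega$, then $\kappa(\mathcal S)\ge\lceil\log|\Omega|\rceil$.*

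Indeed, if two points have integer vectors that agree modulo two, then their midpoint is feasible.

## 3. Certificates of dominance in discrete state-space

We start with the observation behind Theorem 1 of Xu and Liesiö (2025). Proofs are collected in Appendix A.

**Lemma 1.** *Let $A$ and $B$ be nonnegative random variables with finite support. If $\mathbb E\min\{A,t\}\ge\mathbb E\min\{B,t\}$ at every value $t$ of $B$, then this holds for all $t\ge0$.*

A *schedule* is a pair $(\sigma,m)$, where $\sigma$ is a permutation of $N$ and $0\le m\le n$. Write $P_i=p_{\sigma(1)}+\dots+p_{\sigma(i)}$. A vector $x$ *fits* the schedule if

$$x_{\sigma(1)}\le\dots\le x_{\sigma(m)}\le0,\qquad x_{\sigma(i)}\ge0\ \ (i>m),\qquad P_i\le\Phi(x_{\sigma(i)})\ \ (i\in N).\tag{4}$$

The schedule *certifies* $x$ if some $x'\in\mathcal D$ with $x'\le x$ fits it. If $x\in\mathcal D$ and $\sigma$ sorts $x$ in non-decreasing order, the last condition in (4) holds automatically, since $P_i\le F_X(x_{\sigma(i)})$.

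The next two lemmas name sufficiently many schedules with few bits. A *word* is a possibly empty sequence of at most $n-1$ distinct states. The number of words is

$$\nu_n=\sum_{j=0}^{n-1}\frac{n!}{(n-j)!}=\lfloor(e-1)n!\rfloor .$$

**Lemma 2.** *There is an explicit map from words to schedules such that every $x\in\mathcal D$ is certified by the image of some word.*

The word records the order of the losses and of the largest gains. The remaining gains need not be ranked.

**Lemma 3.** *Let $\mathcal A\subset\mathbb R^n$ be a rational affine space of dimension $d\ge1$, and let $H=n(n+1)/2$. There is a polynomial-time algorithm that, given $\mathcal A$, maps a $d$-element subset of $\{1,\dots,H\}$ and $d$ signs to a schedule. Every $x\in\mathcal D\cap\mathcal A$ is certified by one of its outputs.*

Here the subset identifies a vertex of a perturbed arrangement of the hyperplanes $x_k=0$ and $x_k=x_l$. The signs select a cell at that vertex.

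## 4. Optimization models with few integer variables

### 4.1. Formulating the dominance constraints

Let $M=b-a$, and let $\theta_0<\dots<\theta_J$ be the distinct numbers among $a,0,y_1,\dots,y_n$. Each state $k$ receives two labels. The vector $(\pi_{k0},\dots,\pi_{kn})$ assigns it to one of the variable loss levels $v_0,\dots,v_n$. The vector $(\rho_{k0},\dots,\rho_{kJ})$ assigns it a lower bound $\theta_j$, as in the first-order model of Luedtke (2008).

Write $z_{ki}=\sum_{i'\ge i}\pi_{ki'}$. Consider the following constraints, where $k,i\in N$ and $0\le j\le J$ unless stated otherwise:

$$\pi,\rho\ge0,\qquad\sum_{i=0}^n\pi_{ki}=\sum_{j=0}^J\rho_{kj}=1,\qquad 0=v_0\le v_1\le\dots\le v_n\le M,\tag{5}$$

$$|\ell_k-v_i|\le M(1-\pi_{ki})\qquad(0\le i\le n),\tag{6}$$

$$0\le g_k\le M\pi_{k0},\qquad x_k\ge g_k-\ell_k,\tag{7}$$

$$\sum_kp_k\min\{g_k,y_i^+\}\ge\mathbb E\min\{Y^+,y_i^+\},\tag{8}$$

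$$h_{ki}\ge\ell_k-Mz_{ki},\qquad h_{ki}\ge v_i-M(1-z_{ki}),\tag{9}$$

$$\sum_kp_kh_{ki}\le\sum_kp_k\min\{y_k^-,v_i\},\tag{10}$$

$$\sum_j\theta_j\rho_{kj}\le x_k\le b,\qquad\sum_kp_k\sum_{j'\le j}\rho_{kj'}\le\Phi(\theta_j).\tag{11}$$

Each minimum that contains a variable is on the larger side of its inequality. It can therefore be replaced by a new variable bounded above by both arguments. Thus (5)–(11) is a linear system of size $O(n^2)$.

A schedule $(\sigma,m)$ determines binary values of $\pi$ and $\rho$. For $k=\sigma(i)$, their unit entries have the indices

$$\lambda_k=\max\{m+1-i,0\},\qquad\mu_k=\min\{j\mid\Phi(\theta_j)\ge P_i\},\tag{12}$$

respectively.

**Lemma 4.** *(i) If (5)–(11) holds with binary $\pi$ and $\rho$, then $x\in\mathcal D$.*

*(ii) If a schedule certifies $x\in[a,b]^n$, then $x$ extends to a solution of (5)–(11) with the labels (12).*

The labels need not be declared integer. It is enough that a few binary variables force them to be binary and can produce all the schedules required.

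**Theorem 1.** *Let $c^-,c^+\in[0,1]$ and let all data be rational. The following MILP formulations can be constructed in polynomial time.*

*(i) A formulation of $\mathcal D$ of size $O(n^2)$ with $2n\lceil\log(n+2)\rceil$ binary variables.*

*(ii) A formulation of $\mathcal D$ of size $O(n^2(\log^2n+\beta))$ with $\lceil\log\nu_n\rceil$ binary variables. Here $\beta$ is the bit length of a common denominator of the probabilities.*

*(iii) For any given rational affine space $\mathcal A$ of dimension $d\ge1$, a formulation of $\mathcal D\cap\mathcal A$ of polynomial size whose number of binary variables is*

$$d+\left\lceil\log\binom Hd\right\rceil\le d\log\frac{n^2}d+4d.$$

*All other variables are continuous.*

**Corollary 1.** *Let $\mathcal X\subset\mathcal A\cap[a,b]^n$. Optimizing any objective over $\mathcal X\cap\mathcal D$ is equivalent to optimizing it over $x\in\mathcal X$ subject to any one of these systems. If $\mathcal X$ is a rational polytope and the objective is rational and linear, the problem reduces to $2^d\binom Hd$ linear programs. It is then solvable in polynomial time for fixed $d$.*

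### 4.2. Lower bounds for unrestricted prospects

The count in Theorem 1(ii) cannot be lowered in general, even if the formulation may be nonlinear and arbitrarily large.

**Theorem 2.** *Let the states be equally likely.*

*(i) For PSD there is a rational benchmark with $\kappa(\mathcal D)=\lceil\log\nu_n\rceil$. Hence, for PSD,*

$$\kappa(n,n)=\big\lceil\log\lfloor(e-1)n!\rfloor\big\rceil.$$

*(ii) For any $c^-,c^+$ and any benchmark with exactly $k$ negative outcomes, all distinct,*

$$\kappa(\mathcal D)\ge\left\lceil\log\frac{n!}{(n-k)!}\right\rceil.$$

*For PSD and a rational benchmark with no zero outcome, a MILP formulation of polynomial size exceeds this bound by at most one binary variable.*

Since $\nu_n<2\,n!$, the case $k=n$ shows that Theorem 1(ii) is within one variable of $\kappa(n,n)$ for every PWSD criterion.

### 4.3. Lower bounds for portfolios of few assets

Rearranging a benchmark on $d$ states gives only $d!$ separated points. To match Theorem 1(iii), we need about $(n^2/d)^d$ of them in dimension $d$. We first show that one dominance constraint can express a large class of systems.

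A *clipped system* with $q$ terms and $K$ levels has the form

$$\Psi_j(\xi):=\sum_{i=1}^q\min\{f_i(\xi)^+,t_j\}-A_j(\xi)\le0\qquad(j=1,\dots,K).\tag{13}$$

The terms $f_i$ and the functions $A_j$ are rational and affine, and the levels $0<t_1<\dots<t_K$ are rational.

**Lemma 5.** *Let $c^-<1$ and $n\ge q+3K+4$. For every system (13) and rational simplex $\Sigma$, there are rational $p$ and $y$ and a rational affine map $x:\Sigma\to[a,b]^n$ such that $x(\xi)\in\mathcal D$ if and only if $\xi$ solves (13).*

A clipped system in variables $(\tau,\alpha)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ is *simple* if every term has the form $\pm\tau_i+\text{constant}$ and every $A_j$ depends only on $\alpha$. A separated set $\Omega$ of solutions is *rigid* if, for each $\omega\in\Omega$ and all sufficiently small nonzero $\zeta\ge0$, the point $\omega+(\zeta,0)$ is not a solution.

**Lemma 6.** *Suppose a simple system with $q$ terms and $K$ levels has a rigid set $\Omega$. For every integer $R\ge1$ there is a clipped system in the same dimension, with at most $2Rq$ terms and $K$ levels, that has a separated set of $R^{d_1}|\Omega|$ solutions.*

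The proof repeats the system along each $\tau$-coordinate while reusing the levels. The copies are spaced slightly unevenly, so that midpoints of solutions in different copies are infeasible.

**Lemma 7.** *For all positive integers $d,s,G,Q$ there are simple systems with the following parameters.*

| | $d_1$ | $d_2$ | Terms | Levels | Size of a rigid set |
|---|---|---|---|---|---|
| (i) | $d$ | $0$ | $4d$ | $dQ$ | $Q^d$ |
| (ii) | $sG$ | $G$ | $2s^2G$ | $sGQ+G$ | $(G!)^sQ^{sG}$ |

With Lemma 6, system (i) gives each coordinate about $(n/d)^2$ choices. System (ii) also lets each coordinate choose among $G$ groups. This supplies the missing factor $d$ up to logarithmic factors.

**Theorem 3.** *Let $c^-\in[0,1)$, $c^+\in[0,1]$ and $1\le d\le n$. Then*

$$d\log\frac{n^2}d-d\big(2\log\lceil\log n\rceil+17\big)\ \le\ \kappa(n,d)\ \le\ d\log\frac{n^2}d+4d,\tag{14}$$

*and also*

$$\kappa(n,d)\ge2d\log\frac n{30d}.\tag{15}$$

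*The lower bounds hold already when $\mathcal X$ is the set of long-only portfolios of at most $d+1$ assets.*

Because $\log(n^2/d)\ge\log n$, the ratio of the bounds in (14) tends to one uniformly in $d$. For fixed $d$, (15) and the upper bound differ by a constant.

## 5. Variable counts in applications

Xu and Liesiö (2025) use 36 states in their industry portfolio application and 50 in their procurement application. Table 1 evaluates the formulas at these sizes. Its last row takes all 1140 months of their financial sample as states; with 49 assets, $d\le48$. We have not carried out computational experiments.

**Table 1.** Binary variables for one PWSD constraint.

| Setting | $2n^2+2n$ | Theorem 1(i) | Smaller of Theorem 1(ii), (iii) |
|---|---|---|---|
| $n=36$ | 2,664 | 432 | 139 |
| $n=50$, dimension unrestricted | 5,100 | 600 | 215 |
| $n=1140$, $d=48$ | 2,601,480 | 25,080 | 772 |

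## 6. Discussion and conclusions

For $c^-<1$, we have determined the worst-case number of integer variables in a PWSD constraint to leading order in every dimension. For PSD with no restriction on the dimension, we have determined it exactly.

These results do not imply shorter solution times. The formulation in Theorem 1(i) is easy to implement, but those in (ii) and (iii) embed Boolean circuits and may have weak relaxations. The lower bounds concern exact descriptions of the feasible set. They do not cover models that preserve only its convex hull, in the sense of Cevallos et al. (2018), or only one optimal value.

Three questions remain open. The first is whether the term of order $d\log\log n$ in (14) is necessary. The second is whether Theorem 3 holds for equally likely states, since our construction uses unequal probabilities. The third is the case $c^-=1$ in low dimension.

## Appendix A. Proofs

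**Proof of Lemma 1.** The difference of the two sides vanishes at zero. It is concave between consecutive points of the set consisting of zero and the values of $B$. Beyond the largest of these points it is non-decreasing. □

**Proof of Lemma 2.** Put $\gamma=\mathbb P(Y>0)$ and $c=\min\{c^+,\gamma\}$, so that $\Phi(0)=1-c$. Given a word $\mathbf w$, complete it to a list of all states by appending the missing ones in index order. Let $T$ be the shortest prefix of this list with probability $p(T)\ge c$; it is empty if $c=0$. The schedule is defined as follows.

(a) If $p(T)\ge\gamma$ or $T$ is longer than $\mathbf w$, let $\sigma$ be the reversed list and $m=n-|T|$.

(b) Otherwise write $\mathbf w=T\mathbf w'$. Let $\sigma$ consist of $\mathbf w'$ reversed, then the missing states, then $T$ reversed. Put $m=|\mathbf w'|$.

Now take $x\in\mathcal D$. List the states by non-increasing outcome, and let $T$ be the shortest prefix with $p(T)\ge c$. Condition (3) gives $\mathbb P(X>0)\ge c$, so all outcomes in $T$ are positive.

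Suppose first that $p(T)\ge\gamma$. Let $\mathbf w$ be this list without its last state, so that rule (a) applies. Obtain $x'\le x$ by replacing the positive outcomes outside $T$ by zero. The losses are unchanged, so $x'$ satisfies (2), and it satisfies (3) for $t<0$.

We claim that $\mathbb P(X'>t)\ge\mathbb P(Y>t)$ for $t\ge0$. If every outcome in $T$ exceeds $t$, the left side is $p(T)\ge\gamma$. Otherwise the states with $x_k>t$ form a proper prefix of $T$, and

$$\mathbb P(X'>t)=\mathbb P(X>t)<c\le c^+.$$

For $t\ge0$, condition (3) reads $\mathbb P(X>t)\ge\min\{\mathbb P(Y>t),c^+\}$, and the claim follows. It implies (1) and the rest of (3), so $x'\in\mathcal D$. The reversed list sorts $x'$, and hence $x'$ fits schedule (a).

Suppose next that $p(T)<\gamma$. Condition (1) for small $t>0$ gives $\mathbb P(X>0)\ge\gamma$. Hence $U=\{k\notin T\mid x_k\ge0\}$ is nonempty. Deleting $U$ from the list leaves a word to which rule (b) applies. The resulting permutation differs from one that sorts $x$ only within $U$. At those positions,

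$$P_i\le1-p(T)\le\Phi(0)\le\Phi(x_{\sigma(i)}).$$

Thus $x$ fits the schedule. □

**Proof of Lemma 3.** Parametrize $\mathcal A$ by an injective rational affine map $x(\xi)$, $\xi\in\mathbb R^d$. Let $\varphi_1,\dots,\varphi_H$ be the functions $x_k(\xi)$ and $x_k(\xi)-x_l(\xi)$, $k<l$. Those that vanish identically are known ties and are set aside. The gradients of the others span $\mathbb R^d$.

Let $x(\xi)\in\mathcal D$. Choose a nearby point $\xi'$ at which all remaining functions are nonzero, and at which those that are nonzero at $\xi$ keep their signs. Put $s_h=\operatorname{sign}\varphi_h(\xi')$. These signs determine a permutation $\sigma$ sorting $x(\xi')$, with ties broken by index, and the number $m$ of its negative coordinates. The permutation also sorts $x(\xi)$, and $x(\xi)$ fits $(\sigma,m)$. It therefore suffices to recover the signs.

We use symbolic perturbation (cf. Edelsbrunner & Mücke, 1990). For small $\varepsilon>0$, the polyhedron defined by $s_h(\varphi_h+\varepsilon^h)\ge0$ contains $\xi'$ and contains no line. So it has a vertex, at which $\varphi_i=-\varepsilon^i$ for all $i$ in a set $\mathcal B$ of $d$ indices with independent gradients. One set $\mathcal B$ occurs for a sequence of values of $\varepsilon$ tending to zero.

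For $h\notin\mathcal B$, Gaussian elimination gives an identity $\varphi_h=r_{h0}+\sum_{i\in\mathcal B}r_{hi}\varphi_i$. At the vertex, $\varphi_h+\varepsilon^h$ therefore equals

$$r_{h0}-\sum_{i\in\mathcal B}r_{hi}\varepsilon^i+\varepsilon^h.$$

This polynomial in $\varepsilon$ is nonzero because $h\notin\mathcal B$. Feasibility along the sequence implies that its lowest nonzero coefficient has sign $s_h$.

Hence $\mathcal B$ and $(s_i)_{i\in\mathcal B}$ determine all signs, and the schedule, in polynomial time. If an input gives dependent gradients or signs inconsistent with a ranking, the algorithm returns a fixed schedule. □

**Proof of Lemma 4.** (i) Let $\lambda_k$ and $\mu_k$ index the unit entries. By (6), $\ell_k=v_{\lambda_k}$. By (7), $g_k=0$ unless $\lambda_k=0$. Thus $g_k\ell_k=0$, and (7) yields $x_k^+\ge g_k$ and $x_k^-\le\ell_k$.

Constraint (8) and Lemma 1, with $A=g$ and $B=Y^+$, give (1). Constraint (9) gives $h_{ki}\ge\min\{\ell_k,v_i\}$. Every positive value of $\ell$ is some $v_i$ with $i\in N$. So (10) and Lemma 1, with $A=Y^-$ and $B=\ell$, give (2).

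Finally, (11) gives $x\in[a,b]^n$. For $t\in[a,b]$, take the largest $j$ with $\theta_j\le t$. If $x_k\le t$, then $\mu_k\le j$. Hence $F_X(t)\le\Phi(\theta_j)=\Phi(t)$.

(ii) Let $x'\in\mathcal D$ with $x'\le x$ fit the schedule. Set $g=(x')^+$ and $\ell=(x')^-$. Set $v_0=0$, $v_i=\ell_{\sigma(m+1-i)}$ for $1\le i\le m$, and $v_i=v_m$ for $i>m$. Then $\ell_k=v_{\lambda_k}$, and (5)–(7) hold.

The choice $h_{ki}=\min\{\ell_k,v_i\}$ satisfies (9), because it equals $v_i$ when $z_{ki}=1$ and $\ell_k$ otherwise. Conditions (1) and (2) for $x'$ give (8) and (10).

By (4) and (12), $\theta_{\mu_k}\le x'_k\le x_k$. The states with $\mu_k\le j$ form the longest prefix of $\sigma$ with probability at most $\Phi(\theta_j)$. This proves (11). □

**Proof of Theorem 1.** (i) Let $\operatorname{bin}(i)$ be the vector of the $\lceil\log(n+2)\rceil$ binary digits of $i$, and note that $J\le n+1$. For each $k$, equate $\sum_i\pi_{ki}\operatorname{bin}(i)$ and $\sum_j\rho_{kj}\operatorname{bin}(j)$ to vectors of binary variables. A vertex of a cube is not a nontrivial convex combination of distinct vertices. These equations therefore hold precisely when $\pi$ and $\rho$ are binary. Lemmas 2 and 4 finish the proof.

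For (ii) and (iii), consider a Boolean circuit that maps every input to the labels of some schedule. Represent a negation by $o=1-o_1$ and a conjunction by

$$o\ge0,\qquad o\le o_1,\qquad o\le o_2,\qquad o\ge o_1+o_2-1.$$

Declare only the inputs binary. By induction, every gate variable is forced to its Boolean value. Identify the outputs with $\pi$ and $\rho$ in (5)–(11). By Lemma 4, every feasible $x$ lies in $\mathcal D$, and every $x\in\mathcal D$ certified by an output schedule is feasible. It remains to supply the circuits.

(ii) Read the input as an integer $I\ge0$. For $h=n,n-1,\dots,2$, stop if $I=0$. Otherwise write $I-1=hI'+r$ with $0\le r<h$, append the $(r+1)$th unused state to the word, and replace $I$ by $I'$. By induction, for $k\le n-1$ the integers

$$0\le I<\sum_{j=0}^k\frac{n!}{(n-j)!}\tag{A.1}$$

produce all words of length at most $k$. Hence $\lceil\log\nu_n\rceil$ bits produce all words. Now apply Lemma 2 and (12).

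To bound the size, note that each round divides an $O(n\log n)$-bit integer by an $O(\log n)$-bit integer. Long division takes $O(n\log^2n)$ gates. Selecting the state and recording its position takes $O(n\log n)$ gates, as does appending all missing states at the end.

Given the positions, the cumulative probability at any one state takes $O(n(\log n+\beta))$ gates. We compute these sums once to find $T$ and the schedule, and again to find the $P_i$. The thresholds can be rounded in advance to the grid of the probabilities. Comparing with them and forming the unit vectors then has the same cost per state. The total is $O(n^2(\log^2n+\beta))$.

(iii) Use $d$ bits for the signs and $\lceil\log\binom Hd\rceil$ bits for the lexicographic rank of the subset in Lemma 3. The subset is recovered in polynomial time by comparisons with binomial coefficients, and ranks out of range return a fixed schedule. Together with Lemma 3 and (12), this is a polynomial-time algorithm. It therefore has a circuit constructible in polynomial time (Arora & Barak, 2009, Chapter 6), in which we fix the instance data. Add the equations of $\mathcal A$. Finally,

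$$2^d\binom Hd\le\left(\frac{en(n+1)}d\right)^d\le\left(\frac{8n^2}d\right)^d,$$

which gives the stated count. □

**Proof of Corollary 1.** The equivalence holds because the formulations are exact. For the second claim, enumerate the inputs of Lemma 3. For each one, fix the labels (12) and optimize over $x\in\mathcal X$ subject to (5)–(11). By Lemma 4, the best of these solutions is optimal. □

In the remaining proofs we ignore the bounds $a$ and $b$. Dominance is invariant under a common positive scaling of the outcomes, and every bounded construction can be scaled into $[a,b]$.

**Proof of Theorem 2.** Let $L_1>L_2>\cdots$ be the sizes of the benchmark's losses. Let $\bar x$ be the midpoint of two vectors whose positive parts have the same sum as $y^+$. We use two tests for $\bar x\notin\mathcal D$.

*Test 1.* If some coordinate has strictly opposite signs in the two vectors, then $\sum_l\bar x_l^+<\sum_ly_l^+$. So (1) fails for large $t$.

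*Test 2.* Suppose Test 1 does not apply, so that $\bar x^-$ is the average of the two negative parts. Suppose both negative parts have the same sum as $y^-$, and each consists of $L_1,\dots,L_i$ and entries smaller than $L_i$. Suppose also that $L_1,\dots,L_{i-1}$ occupy the same states in both, while $L_i$ does not. Then $\bar x^-$ consists of $L_1,\dots,L_{i-1}$ and entries smaller than $L_i$. For $t$ just below $L_i$,

$$\sum_l(\bar x_l^--t)^+<\sum_l(y_l^--t)^+.$$

Since $\bar x^-$ and $y^-$ have equal sums, (2) fails.

(i) Take $y=(-2,-4,\dots,-2^{n-1},1)$, so that $L_i=2^{n-i}$. For each word $(k_1,\dots,k_m)$, give every state outside the word the outcome $1/(n-m)$. If $m\ge1$, put

$$x_{k_i}=-L_i\quad(i<m),\qquad x_{k_m}=-(L_m+\dots+L_{n-1}).$$

This vector splits the benchmark's gain, and it merges some losses or removes them all. Since $\min\{\cdot,t\}$ is subadditive on $[0,\infty)$, conditions (1) and (2) hold. For PSD, $\Phi\equiv1$. Hence the vector lies in $\mathcal D$.

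If two words use different sets of states, Test 1 applies. If they use the same set, they first differ at some position $i<m$. Test 2 then applies, because $L_m+\dots+L_{n-1}<L_{m-1}$. We obtain $\nu_n$ separated points. Proposition 2 and Theorem 1(ii) give both equalities.

(ii) For each of the $n!/(n-k)!$ placements of the losses, choose one rearrangement of $y$. It has the same distribution as $Y$, so it lies in $\mathcal D$. One of the two tests applies to each pair, which proves the lower bound.

For the last claim, the case $k=n$ follows from $\nu_n<2\,n!$. If $k<n$, then $c=0$ and $\gamma=(n-k)/n>0$ in the proof of Lemma 2. The word used for $x$ lists only its losses. There are at most $k$ of these, because $\mathbb P(X>0)\ge\gamma$. So the range (A.1) suffices, and its length is at most

$$\frac{n!}{(n-k)!}\left(1+\frac1{2!}+\frac1{3!}+\cdots\right)<\frac{2\,n!}{(n-k)!}.\qquad\square$$

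**Proof of Lemma 5.** Choose a rational $B>t_K$ with $|f_i|\le B$ on $\Sigma$ for all $i$. Put

$$t_0=0,\quad t_{K+1}=B,\quad A_0=0,\quad A_{K+1}=qB,\quad \bar t_j=\frac{t_{j-1}+t_j}2,\quad\delta=\frac1{q+K+1}.$$

Choose a rational $\varepsilon\in(0,1]$ such that $\bar t_j-\varepsilon(A_j-A_{j-1})\in[t_{j-1},t_j]$ on $\Sigma$ for $1\le j\le K+1$. Use the following states, with probabilities proportional to the weights.

| States | Weight | $-x(\xi)$ | $-y$ |
|---|---|---|---|
| $j=1,\dots,K+1$ | $1$ | $t_{j-1}$ | $\bar t_j$ |
| $j=1,\dots,K+1$ | $1$ | $t_j$ | $\bar t_j$ |
| $j=1,\dots,K+1$ | $\delta$ | $\bar t_j-\varepsilon(A_j(\xi)-A_{j-1}(\xi))$ | $\bar t_j$ |
| $i=1,\dots,q$ | $\delta\varepsilon$ | $f_i(\xi)$ | $0$ |
| all others (at least one) | large | $B$ | $B$ |

Since $c^-<1$, the last row can be given total probability at least $c^-$. Then $\Phi(t)=1$ for $t\ge-B$, because $F_Y(0)=1$. Also $F_X(t)=0$ for $t<-B$. Thus (3) holds, and (1) holds because $Y^+=0$.

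Let $\Delta(t)$ be the weighted sum of $\min\{y_k^-,t\}-\min\{x_k^-,t\}$ over all states. It is constant for $t\ge B$, so (2) says that $\Delta\ge0$ on $[0,B]$.

On this interval, the first two rows together contribute the distance from $t$ to $\{t_0,\dots,t_{K+1}\}$. The last row contributes zero. The third and fourth rows have total weight at most one, so their contribution is $1$-Lipschitz. Consequently $\Delta(t)\ge\Delta(t_j)$ for a point $t_j$ nearest to $t$.

Telescoping the third row gives

$$\Delta(t_j)=\delta\varepsilon\Big(A_j(\xi)-\sum_i\min\{f_i(\xi)^+,t_j\}\Big).$$

This is nonnegative for $j=0$ and $j=K+1$. Hence (2) is equivalent to (13). □

**Proof of Lemma 6.** Let $\mathcal M=\{0,2,\dots,2R-2\}^{d_1}$. For distinct pairs $(m,\omega),(m',\omega')\in\mathcal M\times\Omega$, define

$$\bar\omega=\frac{\omega+\omega'}2+(\zeta,0),\qquad\zeta_i=\frac\eta4(m_i-m_i')^2.\tag{A.2}$$

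For a sufficiently small rational $\eta>0$, none of these points is a solution. This follows from continuity if $\omega\ne\omega'$, and from rigidity if $\omega=\omega'$. Fix such an $\eta$, and a rational $\varepsilon>0$ with $\max_j\Psi_j(\bar\omega)\ge3\varepsilon$ for all of them.

For a large integer $\Pi$, put $o_h=\Pi h+\eta h^2$ for $0\le h\le2R-2$. The new system has variables $(\xi,\alpha)$. Replace each term $f(\tau_i)$ by the $2R-1$ terms $f(\xi_i-o_h)$. Let $n_f(z)=z$ if $f$ is increasing and $n_f(z)=2R-2-z$ if it is decreasing. Replace $A_j$ by

$$A_j(\alpha)+\varepsilon+t_j\sum_fn_f(\xi_{i(f)}/\Pi),$$

where the sum is over the old terms and $i(f)$ indexes the variable of $f$. Denote the new constraint functions by $\Psi'_j$.

Let $(\tau,\alpha)$ be a point of $\Omega$ or one of the points (A.2). For $m\in\{0,1,\dots,2R-2\}^{d_1}$, define its *$m$-copy* $(\xi,\alpha)$ by $\xi_i=o_{m_i}+\tau_i$. For large $\Pi$, every term with $h\ne m_i$ is negative or exceeds $t_K$ at this copy. Therefore

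$$\sum_h\min\{f(\xi_i-o_h)^+,t_j\}=\min\{f(\tau_i)^+,t_j\}+t_jn_f(m_i).$$

Moreover, $\xi_i/\Pi\to m_i$ as $\Pi\to\infty$. There are finitely many copies, so for large $\Pi$ all of them satisfy

$$\Psi_j(\tau,\alpha)-2\varepsilon\le\Psi'_j(\xi,\alpha)\le\Psi_j(\tau,\alpha)\qquad\text{for all }j.$$

Thus the $m$-copy of $\omega$ is a solution for every $(m,\omega)\in\mathcal M\times\Omega$. The midpoint of two of these is the $(m+m')/2$-copy of (A.2), since

$$\frac{o_{m_i}+o_{m_i'}}2=o_{(m_i+m_i')/2}+\frac\eta4(m_i-m_i')^2.$$

At that point some $\Psi'_j$ is at least $\varepsilon$. Hence the $R^{d_1}|\Omega|$ solutions are distinct and separated. □

**Proof of Lemma 7.** Put $V=\{2,4,\dots,2^Q\}$ and $L=2^{Q+1}$. For $v\in V$, the inequality

$$2\min\{\delta,3v/2\}-\delta\le v\tag{A.3}$$

says that $\delta\notin(v,2v)$. Every element of $V$ satisfies all these inequalities. The midpoint of two distinct elements violates one of them, and so does a number slightly above an element.

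(i) For $i=1,\dots,d$, take the four terms

$$4Li-\tau_i,\qquad4Li+\tau_i,\qquad4Li+\tau_i,\qquad4Li+2L-\tau_i$$

and the levels $4Li+3v/2$, $v\in V$. For $\tau\in[0,L]^d$, these four terms lie in $[4Li-L,4Li+2L]$ and have a constant sum.

At the level $4Li+3v/2$, the terms of smaller index are unclipped and those of larger index are clipped. Of the terms of index $i$, the first is unclipped and the last is clipped. So the sum in (13) equals a constant plus $2\min\{\tau_i,3v/2\}-\tau_i$. Choose the constant $A_j$ so that, on $[0,L]^d$, the constraint becomes (A.3) for $\tau_i$. Then $V^d$ is rigid.

(ii) The variables are $\tau_{ih}$ and $\alpha_k$, where $1\le i\le s$ and $1\le h,k\le G$. For each *stage* $l=1,\dots,s$, the variable $\tau_{ih}$ has two terms. If $l=i$, both are $\tau_{ih}+3Ll$. Otherwise they are $\tau_{ih}+3Ll-L$ and $\tau_{ih}+3Ll+L$.

Call a point *regular* if there are permutations $\sigma_1,\dots,\sigma_s$ of $\{1,\dots,G\}$ and numbers $\delta_{ik}\in(0,L)$ such that

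$$\tau_{i,\sigma_i(k)}=3Lsk+\delta_{ik},\qquad\alpha_k=\sum_i\delta_{ik}.$$

The variables $\tau_{i,\sigma_i(k)}$, $1\le i\le s$, form *group* $k$. Put $C_{kl}=3L(sk+l)$. At a regular point, the $2s$ terms of group $k$ and stage $l$ lie in $(C_{kl}-L,C_{kl}+2L)$ and sum to $2sC_{kl}+2\alpha_k$. These intervals are positive, disjoint and ordered lexicographically by $(k,l)$.

We use two kinds of levels. At the level $C_{kl}+3v/2$, $v\in V$, the sum in (13) at a regular point is

$$\begin{aligned}&\text{constant}+2s\sum_{k'<k}\alpha_{k'}+2(l-1)\alpha_k+\sum_{i\ne l}\delta_{ik}+2\min\{\delta_{lk},3v/2\}\\&\quad=\text{constant}+2s\sum_{k'<k}\alpha_{k'}+(2l-1)\alpha_k+\big[2\min\{\delta_{lk},3v/2\}-\delta_{lk}\big].\end{aligned}$$

The constant does not depend on the permutations. Choose $A_j(\alpha)$ so that, at regular points, the constraint becomes (A.3) for $\delta_{lk}$.

At the level $T_k=C_{ks}+2L$, the sum at a regular point is a constant plus $2s\sum_{k'\le k}\alpha_{k'}$. Take this expression as $A_j(\alpha)$. These $G$ constraints then hold with equality at every regular point.

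Let $\Omega$ consist of the regular points with all $\delta_{ik}\in V$. These are $(G!)^sQ^{sG}$ solutions. If two of them have the same permutations, their midpoint is regular and violates an instance of (A.3).

If the permutations differ, some variable belongs to a group $k$ at one point and to a higher group at the other. Its terms are strictly below $T_k$ at the first point and strictly above it at the second. All terms are positive on the joining segment, so every summand at level $T_k$ is concave there. The summands of this variable are strictly larger at the midpoint than the average of their endpoint values. The constraint at $T_k$ is tight at both endpoints, so it fails at the midpoint. Hence $\Omega$ is separated.

Finally, at a point of $\Omega$ all terms lie strictly between $0$ and $T_G$, and all are increasing in their variables. A small nonzero increase in $\tau$ with $\alpha$ fixed therefore violates the tight constraint at $T_G$. Hence $\Omega$ is rigid. □

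**Proof of Theorem 3.** For the upper bound, embed $\mathcal X$ in a rational affine space of dimension $d$ and add the inequalities of $\mathcal X$ to the formulation in Theorem 1(iii). Rationality of $c^-$ and $c^+$ is immaterial here, since they are only compared with sums of the $p_k$.

For the lower bounds, take a separated set of solutions of a clipped system in dimension at most $d$, with $q+3K+4\le n$. Enclose it in a rational simplex $\Sigma$. Lemma 5 maps it to a separated subset of $\mathcal D\cap\mathcal X$ of the same size, where $\mathcal X=x(\Sigma)$. This polytope is the convex hull of at most $d+1$ outcome vectors, which serve as the assets. Proposition 2 then applies.

Inequality (15) is trivial if $n<15d$. Otherwise use Lemma 7(i) and Lemma 6 with

$$Q=R=\left\lfloor\frac n{15d}\right\rfloor\ge\frac n{30d}.$$

Then $q+3K+4\le11dR+4\le n$, and the separated set has $R^{2d}$ points. This proves (15).

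To prove the lower bound in (14), put $s=\lceil\log n\rceil$ and $\Lambda=\log(n^2/d)$. Note that $\Lambda\le2s$.

*Case 1: $d\le s^2$.* By (15),

$$\kappa(n,d)\ge d(\Lambda-\log d-\log900)\ge d(\Lambda-2\log s-10).$$

*Case 2: $d>n/(12s)$.* Take $d$ equally likely states and a benchmark with $d$ distinct losses. By the proof of Theorem 2(ii), its $d!$ rearrangements are separated. Split one state into $n-d+1$ states with identical outcomes, and enclose the resulting points in a $d$-dimensional rational simplex. Since $d>(n^2/d)/(144s^2)$,

$$\kappa(n,d)\ge\log d!\ge d\log(d/e)\ge d(\Lambda-2\log s-9).$$

*Case 3: $s^2<d\le n/(12s)$.* Use Lemma 7(ii) and Lemma 6 with the positive integers

$$G=\left\lfloor\frac d{s+1}\right\rfloor,\qquad Q=\left\lfloor\frac n{12d}\right\rfloor,\qquad R=\left\lfloor\frac n{12sd}\right\rfloor.$$

The dimension is $(s+1)G\le d$. Since $n\ge12$,

$$q+3K+4\le4sdR+3dQ+4\le\frac n3+\frac n4+4\le n.$$

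The separated set has $(G!)^s(QR)^{sG}\ge(GQR/e)^{sG}$ points, and

$$\frac{GQR}e\ge\frac1e\cdot\frac d{4s}\cdot\frac n{24d}\cdot\frac n{24sd}\ge\frac{n^2}{2^{13}s^2d}.$$

Also $0\le d-sG\le G+s\le2d/s$, so $(d-sG)\Lambda\le4d$. Therefore

$$\kappa(n,d)\ge sG\Lambda-d(2\log s+13)\ge d(\Lambda-2\log s-17).\qquad\square$$

## References

Arora, S., & Barak, B. (2009). *Computational complexity: A modern approach*. Cambridge University Press.

Arvanitis, S., Scaillet, O., & Topaloglou, N. (2024). Spanning analysis of stock market anomalies under prospect stochastic dominance. *Management Science*. doi:10.1287/mnsc.2023.4953.

Arvanitis, S., & Topaloglou, N. (2017). Testing for prospect and Markowitz stochastic dominance efficiency. *Journal of Econometrics*, 198(2), 253–270.

Avis, D., Bremner, D., Tiwary, H. R., & Watanabe, O. (2019). Polynomial size linear programs for problems in P. *Discrete Applied Mathematics*, 265, 22–39.

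Baucells, M., & Heukamp, F. H. (2006). Stochastic dominance and cumulative prospect theory. *Management Science*, 52(9), 1409–1423.

Cevallos, A., Weltge, S., & Zenklusen, R. (2018). Lifting linear extension complexity bounds to the mixed-integer setting. *Proceedings of SODA 2018*. arXiv:1712.02176.

Cover, T. M. (1967). The number of linearly inducible orderings of points in d-space. *SIAM Journal on Applied Mathematics*, 15(2), 434–439.

Dentcheva, D., & Ruszczyński, A. (2003). Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14(2), 548–566.

Edelsbrunner, H., & Mücke, E. P. (1990). Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms. *ACM Transactions on Graphics*, 9(1), 66–104.

Floyd, S., & Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21, 269–304.

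Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153, 5–11.

Kuosmanen, T. (2004). Efficient diversification according to stochastic dominance criteria. *Management Science*, 50(10), 1390–1406.

Levy, H., & Wiener, Z. (1998). Stochastic dominance and prospect dominance with subjective weighting functions. *Journal of Risk and Uncertainty*, 16(2), 147–163.

Lubin, M., Vielma, J. P., & Zadik, I. (2022). Mixed-integer convex representability. *Mathematics of Operations Research*, 47(1), 720–749.

Luedtke, J. (2008). New formulations for optimization under stochastic dominance constraints. *SIAM Journal on Optimization*, 19(3), 1433–1450.

Tversky, A., & Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, 5, 297–323.

Valiant, L. G. (1982). Reducibility by algebraic projections. *L'Enseignement Mathématique*, 28, 253–268.

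Vielma, J. P., & Nemhauser, G. L. (2011). Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming*, 128, 49–72.

Xu, P. (2026). Portfolio optimization based on Markowitz stochastic dominance criteria. arXiv:2509.22896, version of November 2026.

Xu, P., & Liesiö, J. (2025). Optimization models for cumulative prospect theory under incomplete preference information. *European Journal of Operational Research*. doi:10.1016/j.ejor.2025.08.013.
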